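\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\ball}{\mathrm{Ball}}
\newcommand{\ring}{\mathrm{Ring}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Simultaneously Approximating All Norms for\\ Hierarchical Correlation Clustering and Tree Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Li and Ye, building on work of Davies, Moseley and Newman, showed that every correlation clustering instance has one partition that is a constant-factor approximation for all monotone symmetric norms of the per-vertex disagreements. We prove that the same phenomenon holds for trees.

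Given distances on $n$ points, define the error of a point in a tree as the sum of the absolute errors of its $n-1$ distances. We give a deterministic polynomial-time algorithm that outputs one tree metric whose error vector is within an absolute constant factor of optimal in every monotone symmetric norm. The same holds for ultrametrics, and for hierarchical correlation clustering with any number of weighted levels. To our knowledge, earlier constant-factor algorithms for these problems cover only one of these norms, the total error.

The proof has three parts. We combine the optima of different top-$k$ norms into one fractional hierarchy. We round any fractional hierarchy with a constant loss at every individual vertex. Finally, we reduce tree metrics to ultrametrics in a way that preserves all the norms at once.
\end{abstract}

\section{Introduction}

Correlation clustering, introduced by Bansal, Blum and Chawla~\cite{BBC04}, asks for a partition that agrees as well as possible with pairwise similarity labels. An instance is a graph $G=(V,E)$ on $n$ vertices. A pair is a \emph{disagreement} if it is an edge between two clusters or a non-edge inside a cluster.

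The classical objective counts all disagreements, so it does not notice when a few vertices carry most of them. Puleo and Milenkovic~\cite{PM16} therefore proposed minimizing a norm of the vector that lists the number of disagreements at each vertex. Improving on~\cite{PM16,CGS17}, Kalhan, Makarychev and Zhou~\cite{KMZ19} rounded the metric LP with a loss of $5$ at every vertex. A $3$-approximation is known for the $\ell_\infty$ norm~\cite{CRS25}. Davies, Moseley and Newman~\cite{DMN24} discovered that the norm need not be chosen in advance: a single partition is an $O(1)$-approximation for all $\ell_p$ norms. Cao, Li and Ye~\cite{CLY24} extended this to all monotone symmetric norms, with ratio $63.3$. An online version is studied in~\cite{DMN25}. All of these results concern one flat partition.

Often the desired output is a tree. In \emph{numerical taxonomy}, which goes back to Cavalli-Sforza and Edwards~\cite{CSE67}, the input is a distance function $D:\binom V2\to\Q_{>0}$. The output is a \emph{tree metric} $T$, that is, the path metric of a tree with positive edge lengths whose nodes include $V$. In the other standard version, $T$ must be an \emph{ultrametric}: $T(u,v)\le\max\{T(u,z),T(z,v)\}$ for all $u,v,z$. How badly a point $v$ is placed is measured by
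\[
\err_T(v)=\sum_{u\ne v}|T(u,v)-D(u,v)|.
\]

The combinatorial problem behind tree fitting is \emph{hierarchical correlation clustering}~\cite{AC11,CDKPT24}. We are given graphs $G_1,\dots,G_L$ on $V$ and rational weights $w_1,\dots,w_L>0$. A \emph{hierarchy} is a sequence $\calC=(\calC_1,\dots,\calC_L)$ of partitions of $V$ in which $\calC_\ell$ refines $\calC_{\ell+1}$. Let $N_\ell(v)$ be the neighborhood of $v$ in $G_\ell$, including $v$, and let $C_\ell(v)$ be the cluster of $v$ in $\calC_\ell$. The disagreement vector is
\[
\cost_\calC(v)=\sum_{\ell=1}^L w_\ell\,|N_\ell(v)\sd C_\ell(v)|.
\]

For the $\ell_1$ norm of these vectors, Ailon and Charikar~\cite{AC11} gave an $O(\log n\log\log n)$-approximation and asked for a constant. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup~\cite{CDKPT24} obtained a constant for all three problems, which are APX-hard. An, Kao, Lee and Lee~\cite{AKLL25} improved the ratio for hierarchical correlation clustering to $25.7846$. We know of no published constant-factor approximation for any other norm of the per-point errors, and no result showing that one tree can be good for all of them.

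\subsection{Our results}

\begin{definition}
A feasible solution with cost vector $c$ is a \emph{simultaneous $\rho$-approximation} if $f(c)\le\rho f(c^*)$ for every monotone symmetric norm $f$ and the cost vector $c^*$ of every feasible solution.
\end{definition}

\begin{theorem}\label{thm:hcc}
A deterministic polynomial-time algorithm computes a simultaneous $\alpha$-approximation for hierarchical correlation clustering, where $\alpha=459\cdot110$.
\end{theorem}

The ratio does not depend on $n$, on the number of levels or on the weights. Our main result is the corresponding statement for numerical taxonomy.

\begin{theorem}\label{thm:tree}
Given $D:\binom V2\to\Q_{>0}$, one can compute in deterministic polynomial time an ultrametric that is a simultaneous $O(1)$-approximation among ultrametrics, and a tree metric that is a simultaneous $O(1)$-approximation among tree metrics. In both cases the cost vector is $\err_T$.
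\end{theorem}

Thus one tree is near-optimal for the total error, for the error of the worst-placed point, and for the error of the $k$ worst-placed points for every $k$. Up to constants, the case $L=1$ of Theorem~\ref{thm:hcc} is the sequential theorem of~\cite{CLY24}, and the case $f=\ell_1$ of Theorem~\ref{thm:tree} is the main theorem of~\cite{CDKPT24}. It matters that errors are grouped by point. For norms of the vector of all $\binom n2$ pair errors, the best simultaneous ratio of an ultrametric can be $\Omega(\sqrt n)$ (Appendix~\ref{sec:examples}).

One ingredient is a hierarchical counterpart of the rounding theorem of~\cite{KMZ19}. A \emph{fractional hierarchy} is a feasible point of the LP of~\cite{AC11}, recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:round}
Given any fractional hierarchy $x$, a deterministic polynomial-time algorithm finds a hierarchy $\calC$ with $\cost_\calC(v)\le110\cdot\cost_x(v)$ for every $v\in V$.
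\end{theorem}

This theorem also handles asymmetric requirements. If every vertex has its own error budget and some hierarchy meets all the budgets, we can solve the LP and meet them all within a factor $110$.

We have not optimized the constants, and they are worse than those known for the special cases above. Our algorithms solve LPs. We do not obtain the near-linear and parallel running times that~\cite{CLY24} achieves for one level.

\subsection{Overview of Techniques}

As in~\cite{DMN24,CLY24}, we build a fractional solution that is good for all norms and round it vertex by vertex. For the total error, one can begin by clustering each level separately~\cite{CDKPT24}. This is not enough here. Partitions that are good for all norms at each level can lose a factor $\Omega(\log n)$ together, even when they are nested (Appendix~\ref{sec:examples}).

\paragraph{One fractional hierarchy for all norms.}
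It suffices to control, for each threshold $t$, the total amount by which vertex costs exceed $t$. We treat the thresholds in increasing order. If the current solution $x$ is poor at $t$, we repair it using a hierarchy $y$ that is good at $t$. We take the maximal clusters of $y$ that consist mostly of vertices that are expensive in $x$. This is the stopping rule of the Calder\'on--Zygmund decomposition~\cite{CZ52}. Each such cluster keeps its internal structure from $y$ and is grafted into $x$ at the position of a cheap vertex. The harm done to the earlier thresholds forms a geometric series.

\paragraph{Rounding.}
We merge clusters from the bottom up and keep most of each cluster within a small LP ball, as in~\cite{CDKPT24,AKLL25}. The new difficulty is \emph{drift}: after many merges, the center of a cluster may be far from its oldest members. Such members are few, which is enough for the total error but not for a per-vertex bound. We allow a vertex to be a center only if its LP ball is well separated on average over \emph{every} interval of levels that starts at the current one. This is a one-sided maximal function condition, as in Riesz's rising sun argument~\cite{Rie32}. We then place nets on the sequence of centers that a vertex follows, and use them to charge the drift to that vertex's own LP cost.

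\paragraph{From ultrametrics to trees.}
The reduction of Agarwala, Bafna, Farach, Paterson and Thorup~\cite{ABFPT99} roots the tree at a point $a$ and gives $v$ the height $D(a,v)$. An error in this one entry can then spread to all distances of $v$. We instead estimate each height from a constant fraction of the point's distances. The same estimates turn out to be accurate for every competing tree, once that tree is suitably rooted.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Theorems~\ref{thm:hcc}, \ref{thm:round} and~\ref{thm:tree} are proved in Sections~\ref{sec:topk}, \ref{sec:round} and~\ref{sec:tree}, respectively.

\section{Preliminaries}\label{sec:prelim}

A norm is \emph{monotone} if $0\le c\le c'$ implies $f(c)\le f(c')$, and \emph{symmetric} if it is invariant under permutations of coordinates. Let $\topk(c)$ be the sum of the $k$ largest entries of $c$. We use the following majorization principle; see~\cite{CS19} and~\cite[Appendix A]{CLY24}.

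\begin{lemma}\label{lem:major}
Let $c,c'\in\R^V_{\ge0}$. If $\topk(c)\le\rho\,\topk(c')$ for all $k\in[n]$, then $f(c)\le\rho f(c')$ for every monotone symmetric norm $f$.
\end{lemma}

As in~\cite{CS19}, we handle top-$k$ norms through thresholds. Write $s_+=\max\{s,0\}$ and $\Phi_t(c)=\sum_v(c(v)-t)_+$. For $c\ge0$ and $t\ge0$,
\begin{equation}\label{eq:proxy}
\topk(c)\le kt+\Phi_t(c),\qquad\text{and}\qquad \Phi_t(c)\le\topk(c)\quad\text{if } t\ge\topk(c)/k.
\end{equation}
The second inequality holds because only the $k$ largest entries can exceed such a $t$. We also use $\topk(c)\ge\frac kn\|c\|_1$.

A \emph{fractional hierarchy} is an array $x=(x^\ell_{uv})$, with $\ell\in[L]$ and $u,v\in V$, that is symmetric in $u,v$ and satisfies
\[
x^\ell_{vv}=0,\qquad 0\le x^\ell_{uv}\le1,\qquad x^\ell_{uv}\le x^\ell_{uz}+x^\ell_{zv},\qquad x^{\ell+1}_{uv}\le x^\ell_{uv}.
\]
We also write $x^\ell(u,v)$ for $x^\ell_{uv}$. Hierarchies are identified with the $0/1$ solutions, where $1$ means ``separated''. Let $\chi^\ell_{uv}=0$ if $u\in N_\ell(v)$ and $\chi^\ell_{uv}=1$ otherwise. For two arrays $x,y$, define
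\[
\delta_{x,y}(u,v)=\sum_\ell w_\ell\,|x^\ell_{uv}-y^\ell_{uv}|,\qquad \cost_x(v)=\sum_u\delta_{x,\chi}(u,v).
\]
This extends the cost of a hierarchy and is an affine function on fractional hierarchies. We abbreviate $\Phi_t(\cost_x)$ to $\Phi_t(x)$.

\section{Simultaneous $O(1)$-Approximation for Top-$k$ Norms}\label{sec:topk}

\subsection{Algorithm}

If $\chi$ is itself a hierarchy, we return it. Otherwise we scale the weights to be integer multiples of $n$ and put $W=n\sum_\ell w_\ell$. Every vertex cost is at most $W$. Every hierarchy $y$ has integer costs, one of which is at least $n$. Hence
\begin{equation}\label{eq:range}
1\le\topk(\cost_y)/k\le W\qquad\text{for all }k\in[n].
\end{equation}
Let $t_j=13^j$, and let $J$ be the least integer with $t_{J-1}\ge W$. For budgets $\beta_0\ge\dots\ge\beta_j\ge0$, let $\mathrm{LP}(\beta_0,\dots,\beta_j)$ ask for a fractional hierarchy $x$ with
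\begin{equation}\label{eq:lp}
\Phi_{t_i}(x)\le\beta_i+28(\beta_i-\beta_j)\qquad\text{for } i=0,\dots,j.
\end{equation}
With one extra variable for each term $(\cost_x(v)-t_i)_+$, this is a linear program of polynomial size. The second term in~\eqref{eq:lp} loosens the earlier constraints when a later budget is tightened.

\begin{algorithm}[ht]
\caption{A fractional hierarchy for all norms}\label{alg:frac}
\begin{algorithmic}[1]
\State $\beta_0\gets$ the least power of two that is at least $nW$
\For{$j=0,\dots,J-1$}
\State $\beta_{j+1}\gets$ the least $\beta\in\{0,1,2,4,\dots\}$ with $\beta\le\beta_j$ and $\mathrm{LP}(\beta_0,\dots,\beta_j,\beta)$ feasible
\EndFor
\State \Return a solution $x$ of $\mathrm{LP}(\beta_0,\dots,\beta_J)$
\end{algorithmic}
\end{algorithm}

The program $\mathrm{LP}(\beta_0)$ is feasible. In each iteration $\beta=\beta_j$ is feasible, since $\Phi_{t_{j+1}}\le\Phi_{t_j}$. So the algorithm is well defined. It solves $O(\log^2(nW))$ linear programs.

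\begin{lemma}\label{lem:frac}
The output $x$ of Algorithm~\ref{alg:frac} satisfies $\topk(\cost_x)\le459\cdot\topk(\cost_y)$ for every hierarchy $y$ and every $k\in[n]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hcc}]
Round $x$ by Theorem~\ref{thm:round}. By Lemma~\ref{lem:frac}, the result is within a factor $459\cdot110$ of every hierarchy in every top-$k$ norm. Now apply Lemma~\ref{lem:major}.
\end{proof}

\subsection{Repairing a Fractional Hierarchy}

The next lemma is used only in the analysis. The algorithm does not need to know $y$.

\begin{lemma}\label{lem:repair}
Let $x$ be a fractional hierarchy, $y$ a hierarchy and $t>0$. There is a fractional hierarchy $x'$ such that
\begin{enumerate}
\item[(a)] $\Phi_{13t}(x')\le5\Phi_t(y)$;
\item[(b)] $\sum_v(\cost_{x'}(v)-\cost_x(v))_+\le13\Phi_t(x)+10\Phi_t(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=\{v:\cost_x(v)>5t\}$, so that $|X|\le\Phi_t(x)/(4t)$. Call a set \emph{heavy} if more than half of it lies in $X$. If $V$ is heavy, take $x'=y$. Then (a) is immediate, and (b) holds because $\|\cost_y\|_1\le nt+\Phi_t(y)$ and $n\le2|X|$. So assume that $V$ is not heavy.

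\emph{Blocks.} Write $C_\ell(v)$ for the clusters of $y$, and add $C_0(v)=\{v\}$ and $C_{L+1}(v)=V$. Let $\lambda(v)$ be the least $\lambda\ge0$ such that none of $C_\lambda(v),\dots,C_{L+1}(v)$ is heavy. The \emph{block} of $v$ is $\{v\}$ if $\lambda(v)=0$, and is the heavy cluster $C_{\lambda(v)-1}(v)$ otherwise. The \emph{parent} of this block is $C_{\lambda(v)}(v)$, which contains it and is not heavy. All members of a block have the same $\lambda$, block and parent, so the blocks partition $V$. The set $\bar X=\{v:\lambda(v)>0\}$ is a disjoint union of heavy sets, so
\begin{equation}\label{eq:xbar}
|\bar X|\le2|X|\le\Phi_t(x)/(2t).
\end{equation}

\emph{Representatives.} Give each vertex outside $X$ capacity $2$. Process the blocks in nondecreasing order of $\lambda$. A block $B$ with parent $P$ uses $|B|$ units of capacity in $P\setminus X$. This is always possible. An earlier block that used capacity in $P$ has its parent inside $P$, and hence lies inside $P$. So the capacity already used in $P$, plus $|B|$, is at most $|P|\le2|P\setminus X|$.

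Independently for each block, choose a representative with probability proportional to the capacity that the block uses there. Let $\pi(v)$ be the representative of the block of $v$. Then
\begin{equation}\label{eq:rep}
\pi(v)\in C_{\lambda(v)}(v)\setminus X,\qquad \sum_v\Pr[\pi(v)=z]\le2\quad\text{for all }z.
\end{equation}
In particular, $\pi(v)=v$ for $v\notin\bar X$. Define
\[
\tilde x^\ell_{uv}=\begin{cases}x^\ell(\pi(u),\pi(v))&\text{if }\ell\ge\max\{\lambda(u),\lambda(v)\},\\ y^\ell_{uv}&\text{otherwise,}\end{cases}
\qquad\qquad x'=\E[\tilde x].
\]

\emph{Validity.} Fix $\pi$ and $\ell$, and let $O=\{v:\lambda(v)\le\ell\}$. If $u\notin O$, then $C_\ell(u)$ lies in the block of $u$ and so avoids $O$. Thus $V$ splits into $O$ and some level-$\ell$ clusters of $y$. The function $\tilde x^\ell$ is a pseudometric bounded by $1$ on $O$, is $0$ within each other part, and is $1$ between parts. Hence it satisfies the triangle inequality.

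Monotonicity in $\ell$ needs checking only when $\ell+1=\max\{\lambda(u),\lambda(v)\}$ and $y^\ell_{uv}=0$. In that case $u$ and $v$ share a block, so $\tilde x^{\ell+1}_{uv}=0$. Therefore $\tilde x$ is a fractional hierarchy, and by convexity so is $x'$.

\emph{Cost.} If $\ell\ge\max\{\lambda(u),\lambda(v)\}$, then $y^\ell_{uv}=y^\ell(\pi(u),\pi(v))$ by~\eqref{eq:rep}. At the other levels $\tilde x^\ell_{uv}=y^\ell_{uv}$. Hence
\[
\delta_{\tilde x,y}(u,v)\le\delta_{x,y}(\pi(u),\pi(v)).
\]
The right side is zero if $u$ and $v$ share a block. Otherwise $\pi(u)$ and $\pi(v)$ are independent. Using~\eqref{eq:rep} and then the triangle inequality through $\chi$,
\[
\E\sum_v\delta_{\tilde x,y}(u,v)\le2\,\E\sum_z\delta_{x,y}(\pi(u),z)\le2\,\E\big[\cost_x(\pi(u))+\cost_y(\pi(u))\big].
\]
Since $\pi(u)\notin X$, we obtain $\cost_{x'}(u)\le\cost_y(u)+10t+2\,\E[\cost_y(\pi(u))]$. Therefore
\[
(\cost_{x'}(u)-13t)_+\le(\cost_y(u)-t)_+ +2\,\E\big[(\cost_y(\pi(u))-t)_+\big].
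\]
Summing over $u$ and using~\eqref{eq:rep} proves (a).

The arrays $x'$ and $x$ agree on pairs with both ends outside $\bar X$. So the increase at a vertex is at most the new cost of its incident pairs that meet $\bar X$. The sum in (b) is thus at most
\[
2\sum_{u\in\bar X}\cost_{x'}(u)\le26t\,|\bar X|+2\Phi_{13t}(x').
\]
Now (b) follows from~\eqref{eq:xbar} and (a).
\end{proof}

\subsection{Bounding the Top-$k$ Cost}

\begin{proof}[Proof of Lemma~\ref{lem:frac}]
Fix a hierarchy $y$. We first show that
\begin{equation}\label{eq:budget}
\beta_{j+1}\le10\,\Phi_{t_j}(y)\qquad\text{for }0\le j<J.
\end{equation}
Let $\phi=\Phi_{t_j}(y)$, which is an integer. We may assume that $\beta_j>10\phi$. Let $\beta$ be the least element of $\{0,1,2,4,\dots\}$ with $\beta\ge5\phi$. Then $\beta\le10\phi<\beta_j$, so $\beta\le\beta_j/2$.

Take a solution $\hat x$ of $\mathrm{LP}(\beta_0,\dots,\beta_j)$. It satisfies $\Phi_{t_j}(\hat x)\le\beta_j$. Apply Lemma~\ref{lem:repair} to $\hat x$, $y$ and $t_j$. By (a), the result $x'$ has $\Phi_{t_{j+1}}(x')\le\beta$. By (b), for every $i\le j$,
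\[
\Phi_{t_i}(x')-\Phi_{t_i}(\hat x)\le13\beta_j+10\phi\le14\beta_j\le28(\beta_j-\beta).
\]
So $x'$ solves $\mathrm{LP}(\beta_0,\dots,\beta_j,\beta)$, and $\beta_{j+1}\le\beta$. This proves~\eqref{eq:budget}.

Now fix $k$ and put $\tau=\topk(\cost_y)/k$. By~\eqref{eq:range}, there is $j$ with $0\le j<J$ and $\tau\le t_j\le13\tau$. By~\eqref{eq:proxy}, \eqref{eq:lp} and~\eqref{eq:budget}, the output satisfies
\[
\topk(\cost_x)\le kt_{j+1}+29\beta_{j+1}\le169k\tau+290\,\Phi_{t_j}(y)\le459\cdot\topk(\cost_y).\qedhere
\]
\end{proof}

\section{Rounding}\label{sec:round}

This section proves Theorem~\ref{thm:round}. Fix a fractional hierarchy $x$.

\subsection{Rounding Algorithm}

Define
\[
\ball_\ell(v)=\{u:x^\ell_{uv}\le0.1\},\qquad \ring_\ell(v)=\{u:0.1<x^\ell_{uv}\le0.9\},
\]
and let $b_\ell(v)\ge1$ and $r_\ell(v)$ be their sizes. Balls only grow as $\ell$ increases. The triangle inequality gives
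\begin{equation}\label{eq:shift}
0.2<x^\ell_{uv}\le0.8\quad\Longrightarrow\quad\ball_\ell(u)\subseteq\ring_\ell(v).
\end{equation}

\begin{definition}
A vertex $v$ is \emph{stable} at level $\ell$ if
\[
\sum_{i=\ell}^{\ell'}w_i\,r_i(v)\le\frac12\sum_{i=\ell}^{\ell'}w_i\,b_i(v)\qquad\text{for every }\ell'\in\{\ell,\dots,L\}.
\]
\end{definition}

A vertex that is stable at level $\ell$ has $r_\ell(v)\le b_\ell(v)/2$. Two such vertices $u,v$ cannot have $x^\ell_{uv}\in(0.2,0.8]$, since~\eqref{eq:shift} would give both $b_\ell(u)\le b_\ell(v)/2$ and $b_\ell(v)\le b_\ell(u)/2$.

\begin{algorithm}[ht]
\caption{Rounding a fractional hierarchy}\label{alg:round}
\begin{algorithmic}[1]
\State $p_0(v)\gets v$ for all $v$, and $\calC_0\gets$ the partition into singletons
\For{$\ell=1,\dots,L$}
\State $S_\ell\gets$ a maximal set of vertices stable at level $\ell$ with pairwise $x^\ell$-distances above $0.2$
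\For{$v\in V$}
\If{some $q\in S_\ell$ has $x^\ell(p_{\ell-1}(v),q)\le0.4$}
\State $p_\ell(v)\gets q$
\Else
\State $p_\ell(v)\gets p_{\ell-1}(v)$
\EndIf
\EndFor
\State $\calC_\ell\gets$ the partition of $V$ by the value of $p_\ell$
\EndFor
\State \Return $\calC=(\calC_1,\dots,\calC_L)$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description.}
We call $p_\ell(v)$ the \emph{leader} of the cluster $C_\ell(v)$ at level $\ell$. Members of $S_\ell$ are stable, so they are in fact more than $0.8$ apart. Hence the vertex $q$ is unique when it exists. Since $p_\ell(v)$ depends only on $p_{\ell-1}(v)$, the output is a hierarchy. Each cluster of $\calC_\ell$ either has its leader in $S_\ell$ or is a cluster of $\calC_{\ell-1}$ with the same leader. The running time is polynomial.

The sequence $p_0(v),\dots,p_\ell(v)$ is the \emph{trail} of $v$ up to level $\ell$. Distances do not increase with the level, so consecutive points of this trail are within $0.4$ in $x^\ell$.

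\subsection{Approximation Ratio}

\paragraph{Analysis framework.}
Let
\[
e_\ell(v)=|C_\ell(v)\sd\ball_\ell(v)|,\qquad R(v)=\sum_\ell w_\ell\, r_\ell(v).
\]
The main estimate does not involve the input graphs.

\begin{lemma}\label{lem:mainround}
For every $v\in V$, we have $\sum_\ell w_\ell\,e_\ell(v)\le10R(v)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $u\in\ring_\ell(v)$ or $u\in\ball_\ell(v)\sd N_\ell(v)$, then $|x^\ell_{uv}-\chi^\ell_{uv}|\ge0.1$. So both $R(v)$ and $\sum_\ell w_\ell|\ball_\ell(v)\sd N_\ell(v)|$ are at most $10\,\cost_x(v)$. By Lemma~\ref{lem:mainround},
\[
\cost_\calC(v)\le10R(v)+10\,\cost_x(v)\le110\,\cost_x(v).\qedhere
\]
\end{proof}

We first show that each newly formed cluster is close to an LP ball.

\begin{lemma}\label{lem:cluster}
The following hold for every $\ell\in[L]$.
\begin{enumerate}
\item[(a)] If $q\in S_\ell$, $K=p_\ell^{-1}(q)$ and $x^\ell_{vq}\le0.2$, then $|K\sd\ball_\ell(v)|\le2r_\ell(v)$.
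\item[(b)] If $K\in\calC_\ell$ has leader $p$, then at least half of $K$ lies in $\ball_\ell(p)$.
\item[(c)] If $K\in\calC_\ell$ has leader $p$ and $x^\ell_{pz}\le0.2$, then
\[
|K|\le2b_\ell(z)+2r_\ell(z)\qquad\text{and}\qquad|K\sd\ball_\ell(z)|\le b_\ell(z)+2r_\ell(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$ and measure all distances in $x^\ell$. A cluster of $\calC_i$ with $0\le i<\ell$ and leader $p$ has at least half of its members in $\ball_\ell(p)$. This is trivial for $i=0$, and otherwise follows from (b) at level $i$ because balls grow.

(a) Consider the clusters at levels $0,\dots,\ell-1$ whose leader at that level has distance in $(0.2,0.8]$ from $v$. Let $\Omega$ be their union. By~\eqref{eq:shift}, each of them has at least half of its members in $\ring_\ell(v)$. They form a laminar family, so $\Omega$ is a disjoint union of some of them. Hence $|\Omega\setminus\ring_\ell(v)|\le r_\ell(v)$, and so $|\Omega\cup\ring_\ell(v)|\le2r_\ell(v)$.

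Take $u\notin\Omega\cup\ring_\ell(v)$. Its trail up to level $\ell-1$ has no point at distance in $(0.2,0.8]$ from $v$. The steps have length at most $0.4$, so the trail cannot cross this range. If $u\in\ball_\ell(v)$, the trail stays within $0.2$ of $v$. Then $p_{\ell-1}(u)$ is within $0.4$ of $q$, and $u\in K$. Otherwise $x^\ell_{uv}>0.9$, and the trail stays farther than $0.8$ from $v$. Then $p_{\ell-1}(u)$ is farther than $0.6$ from $q$, and $u\notin K$. Thus $K\sd\ball_\ell(v)\subseteq\Omega\cup\ring_\ell(v)$.

(b) If $p\notin S_\ell$, the cluster and its leader are inherited from level $\ell-1$, and we are done. If $p\in S_\ell$, then (a) with $v=q=p$ gives $|K\sd\ball_\ell(p)|\le2r_\ell(p)\le b_\ell(p)$. This rearranges to $|K\setminus\ball_\ell(p)|\le|K\cap\ball_\ell(p)|$.

(c) We have $\ball_\ell(p)\subseteq\ball_\ell(z)\cup\ring_\ell(z)$. So (b) gives $|K|\le2|K\cap\ball_\ell(z)|+2r_\ell(z)$, which implies both bounds.
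\end{proof}

\begin{lemma}\label{lem:unstable}
The sum of $w_\ell\,b_\ell(v)$ over the levels at which $v$ is not stable is at most $2R(v)$.
\end{lemma}

\begin{proof}
Take the lowest such level $\ell$ and an interval $[\ell,\ell']$ that violates the stability condition. Repeat with the levels above $\ell'$. The resulting intervals are disjoint and cover all the unstable levels. On each of them, $\sum_iw_ib_i(v)<2\sum_iw_ir_i(v)$.
\end{proof}

Lemma~\ref{lem:cluster}(a) provides a good cluster for a stable vertex $v$, but does not say that $v$ belongs to it. The next lemma bounds the resulting loss. Call a level $\ell$ \emph{drifting} for $v$ if $x^\ell(v,p_i(v))>0.2$ for some $i\le\ell$.

\begin{lemma}\label{lem:drift}
If $Z$ is the set of drifting levels for $v$, then $\sum_{\ell\in Z}w_\ell\,e_\ell(v)\le8\sum_{\ell\in Z}w_\ell\,r_\ell(v)$.
\end{lemma}

\begin{proof}
Write $p_i=p_i(v)$, and let $I=\{0\}\cup\{i\in[L]:p_i\in S_i\}$. Every $p_j$ equals $p_i$ for some $i\in I$ with $i\le j$. For $i\in I\setminus\{0\}$, the vertex $p_i$ is stable at level $i$.

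We choose nets on the trail from the top level down. Put $P_{L+1}=\{0\}$. For $\ell=L,\dots,1$, let $P_\ell$ be a maximal set such that
\[
P_{\ell+1}\cap[0,\ell]\subseteq P_\ell\subseteq I\cap[0,\ell],\qquad x^\ell(p_i,p_j)>0.2\ \text{ for all distinct }i,j\in P_\ell.
\]
Such a set exists because distances do not decrease when we move down a level. The nets have three properties.
\begin{enumerate}
\item[(i)] Every $p_j$ with $j\le\ell$ is within $x^\ell$-distance $0.2$ of some $p_i$ with $i\in P_\ell$.
\item[(ii)] We have $0\in P_\ell$, and $P_\ell\ne\{0\}$ exactly when $\ell\in Z$.
\item[(iii)] For $i\ge1$, the set $\{\ell:i\in P_\ell\}$ is empty or is an interval whose lowest level is $i$.
\end{enumerate}

Fix $\ell\in Z$ and $i\in P_\ell$, and measure distances in $x^\ell$. Walk along the trail from $p_i$ towards another net point. The first point farther than $0.2$ from $p_i$ is within $0.6$ of $p_i$. By (i), it is within $0.2$ of a net point $p_j$, and necessarily $j\ne i$. So $0.2<x^\ell(p_i,p_j)\le0.8$, and $\ball_\ell(p_i)\subseteq\ring_\ell(p_j)$ by~\eqref{eq:shift}. The balls of the net points are pairwise disjoint, so
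\begin{equation}\label{eq:cover}
\sum_{i\in P_\ell}b_\ell(p_i)\le\sum_{i\in P_\ell}r_\ell(p_i)\qquad\text{for every }\ell\in Z.
\end{equation}

We now separate the terms of $p_0=v$ from the others. Let
\[
B_0=\sum_{\ell\in Z}w_\ell\,b_\ell(v),\qquad B_1=\sum_{\ell\in Z}w_\ell\sum_{i\in P_\ell\setminus\{0\}}b_\ell(p_i),
\]
and define $R_0$ and $R_1$ in the same way with $r_\ell$ in place of $b_\ell$. By (ii) and (iii), an index $i\ge1$ that contributes to $B_1$ and $R_1$ does so over an interval of levels starting at $i$. The vertex $p_i$ is stable at that level, so $R_1\le B_1/2$. Summing~\eqref{eq:cover} with weights $w_\ell$ gives $B_0+B_1\le R_0+R_1$. Therefore
\begin{equation}\label{eq:absorb}
B_0+B_1/2\le R_0.
\end{equation}

Finally, for $\ell\in Z$, use (i) to choose $i\in P_\ell$ with $x^\ell(p_\ell,p_i)\le0.2$. Apply Lemma~\ref{lem:cluster}(c) with $K=C_\ell(v)$ and $z=p_i$. If $i=0$, then $e_\ell(v)\le b_\ell(v)+2r_\ell(v)$. If $i\ne0$, then
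\[
e_\ell(v)\le b_\ell(v)+|C_\ell(v)|\le b_\ell(v)+2b_\ell(p_i)+2r_\ell(p_i).
\]
Summing and using~\eqref{eq:absorb},
\[
\sum_{\ell\in Z}w_\ell\,e_\ell(v)\le B_0+2R_0+2B_1+2R_1\le2R_0+B_0+3B_1\le8R_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mainround}]
Let $\ell$ be a level that is not drifting for $v$. Then $p_{\ell-1}(v)$ and $p_\ell(v)$ are within $0.2$ of $v$ in $x^\ell$. If $v$ is stable at $\ell$, then by maximality some $q\in S_\ell$ is within $0.2$ of $v$. So $p_\ell(v)=q$, and Lemma~\ref{lem:cluster}(a) gives $e_\ell(v)\le2r_\ell(v)$. If $v$ is not stable at $\ell$, then Lemma~\ref{lem:cluster}(c) gives $e_\ell(v)\le b_\ell(v)+2r_\ell(v)$. Together with Lemmas~\ref{lem:unstable} and~\ref{lem:drift}, this yields
\[
\sum_\ell w_\ell\,e_\ell(v)\le8\sum_{\ell\in Z}w_\ell\,r_\ell(v)+2\sum_{\ell\notin Z}w_\ell\,r_\ell(v)+2R(v)\le10R(v).\qedhere
\]
\end{proof}

\section{Fitting Ultrametrics and Tree Metrics}\label{sec:tree}

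\paragraph{Notation.}
A \emph{signed ultrametric} is a function $U:\binom V2\to\R$ with $U(u,v)\le\max\{U(u,z),U(z,v)\}$ for all distinct $u,v,z$. A \emph{tree pseudometric} is defined like a tree metric, except that several points of $V$ may share a node. We regard edges as line segments, so $T(v,o)$ is defined for every point $o$ of the tree. We set $D(v,v)=0$.

\subsection{Algorithm}

The algorithm is built from three lemmas. The first uses the level decomposition of~\cite{HKM05,AC11}, and the second uses the height transformation of~\cite{ABFPT99}. The third supplies heights that work for all competing trees.

\begin{lemma}\label{lem:ultra}
Given $D:\binom V2\to\Q$, possibly with negative values, one can compute in polynomial time a signed ultrametric $U$ whose values are values of $D$, such that $\topk(\err_U)\le2\alpha\,\topk(\err_{U^*})$ for all $k$ and all signed ultrametrics $U^*$.
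\end{lemma}

\begin{lemma}\label{lem:heights}
Given $D$ and $h:V\to\Q$, one can compute in polynomial time a tree pseudometric $T_h$ with the following property. Let $T^*$ be a tree pseudometric, let $o$ be a point of its tree, and put $\eta(v)=|h(v)-T^*(v,o)|$. Then for all $k$,
\[
\topk(\err_{T_h})\le(2\alpha+1)\big(\topk(\err_{T^*})+2n\,\topk(\eta)\big).
\]
\end{lemma}

A \emph{centroid} of a tree is a node whose removal leaves at most $n/2$ points of $V$ in each component. Every tree has one.

\begin{algorithm}[ht]
\caption{A tree for all norms}\label{alg:tree}
\begin{algorithmic}[1]
\State $T_0\gets$ a tree of least total error among the $n$ trees $T_{D(a,\cdot)}$, $a\in V$
\State $o_0\gets$ a centroid of $T_0$, and $h_0(v)\gets T_0(v,o_0)$ for all $v$
\For{$u\in V$}
\State $h(u)\gets$ the mean of the $\lceil n/8\rceil$ largest of the $n$ numbers $D(u,v)-h_0(v)$, $v\in V$
\EndFor
\State \Return $T_h$
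\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:robust}
Let $T_0$ and $h$ be as in Algorithm~\ref{alg:tree}. Let $T^*$ be any tree pseudometric, and put $S=\sum_{u\in V}\sum_{v\in V}|T_0(u,v)-T^*(u,v)|$. There is a point $o$ of the tree of $T^*$ such that
\[
n\,|h(u)-T^*(u,o)|\le8\,\err_{T^*}(u)+74S/n\qquad\text{for all }u\in V.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For positive $D$, the output of Lemma~\ref{lem:ultra} is an ultrametric. By Lemma~\ref{lem:major}, it is a simultaneous $2\alpha$-approximation.

For trees, fix a competitor $T^*$ and let $a$ minimize $\err_{T^*}(a)$. Apply Lemma~\ref{lem:heights} with heights $D(a,\cdot)$, root $o=a$ and $k=n$. Here $\|\eta\|_1=\err_{T^*}(a)\le\|\err_{T^*}\|_1/n$, so $\|\err_{T_0}\|_1\le3(2\alpha+1)\|\err_{T^*}\|_1$. It follows that
\[
S\le\|\err_{T_0}\|_1+\|\err_{T^*}\|_1=O(\|\err_{T^*}\|_1).
\]
Now take the heights $h$ from the algorithm and the root $o$ from Lemma~\ref{lem:robust}. For this choice and every $k$,
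\[
n\,\topk(\eta)\le8\,\topk(\err_{T^*})+74kS/n=O(\topk(\err_{T^*})).
\]
Lemma~\ref{lem:heights} gives $\topk(\err_{T_h})=O(\topk(\err_{T^*}))$.

It remains to separate points that share a node. If there are any, then $\|\err_{T_h}\|_1>0$. Move each point to the end of a new pendant edge of length $\|\err_{T_h}\|_1/(2n^2)$. The error of each point grows by at most $\|\err_{T_h}\|_1/n$, so every top-$k$ norm at most doubles. Lemma~\ref{lem:major} completes the proof.
\end{proof}

\subsection{Approximation Ratio}

\begin{proof}[Proof of Lemma~\ref{lem:ultra}]
Let $d_0<\dots<d_L$ be the values of $D$. If $L=0$, return $D$. Otherwise let $G_\ell$ consist of the pairs with $D(u,v)<d_\ell$, and let $w_\ell=d_\ell-d_{\ell-1}$. The formula $U(u,v)=d_0+\sum_\ell w_\ell y^\ell_{uv}$ is a bijection between hierarchies $y$ and signed ultrametrics with values in $\{d_0,\dots,d_L\}$. Both $y^\ell_{uv}$ and $\chi^\ell_{uv}$ are nonincreasing $0/1$ sequences in $\ell$, so $\err_U=\cost_y$. We return the function $U$ given by Theorem~\ref{thm:hcc}.

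Given $U^*$, round each of its values to the nearest $d_\ell$, breaking ties downwards. This rounding map is nondecreasing, so the result is a signed ultrametric. The error of each pair at most doubles, because $D(u,v)$ is itself one of the $d_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heights}]
Let $U$ be the output of Lemma~\ref{lem:ultra} on $D'(u,v)=D(u,v)-h(u)-h(v)$. Put $g(v,v)=h(v)$, and for $u\ne v$ put
\[
g(u,v)=\min\{-U(u,v)/2,\ h(u),\ h(v)\},\qquad T_h(u,v)=h(u)+h(v)-2g(u,v).
\]
Then $g(u,v)\ge\min\{g(u,z),g(z,v)\}$ for all $u,v,z$. Choose $\mu$ below all values of $g$. Take a segment $[\mu,h(v)]$ for each $v$, and glue the segments of $u$ and $v$ along $[\mu,g(u,v)]$. The inequality for $g$ makes this gluing transitive. The result is a tree, and placing each $v$ at the tip of its segment realizes $T_h$.

Let $h^*(v)=T^*(v,o)$ and $U^*(u,v)=T^*(u,v)-h^*(u)-h^*(v)$. The number $-U^*(u,v)/2$ is the length of the common part of the paths from $o$ to $u$ and from $o$ to $v$. So $U^*$ is a signed ultrametric. Define
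\[
\xi(u,v)=|T^*(u,v)-D(u,v)|+\eta(u)+\eta(v).
\]
Then $|U^*-D'|\le\xi$ on every pair.

We claim that also $|T_h-D|\le|U-D'|+\xi$ on every pair. Indeed,
\[
T_h(u,v)-D(u,v)=\max\big\{U(u,v)-D'(u,v),\ |h(u)-h(v)|-D(u,v)\big\},
\]
and the second entry is at most $\xi(u,v)$ because $|h^*(u)-h^*(v)|\le T^*(u,v)$.

Let $\bar\xi(v)=\sum_{u\ne v}\xi(u,v)$. The two pairwise bounds and Lemma~\ref{lem:ultra} give $\topk(\err_{T_h})\le(2\alpha+1)\topk(\bar\xi)$. Finally, $\bar\xi(v)\le\err_{T^*}(v)+n\eta(v)+\|\eta\|_1$ and $k\|\eta\|_1\le n\,\topk(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Let $\Delta(u,v)=|T_0(u,v)-T^*(u,v)|$. Call $(a,b)\in V^2$ \emph{opposite} if $o_0$ lies on the path between $a$ and $b$ in $T_0$. Since $o_0$ is a centroid, each point is opposite to at least $n/2$ points.

\emph{Choosing the root.} Pick $a$ uniformly at random, and then $b$ uniformly among the points opposite to $a$. Each ordered pair has probability at most $2/n^2$. Taking expectations shows that some opposite pair satisfies
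\begin{equation}\label{eq:pair}
\sum_v\Delta(a,v)+\sum_v\Delta(b,v)+n\Delta(a,b)\le(1+2+2)S/n.
\end{equation}
Fix this pair. Let $o$ be the point on the $a$--$b$ path of $T^*$ at distance $\min\{h_0(a),T^*(a,b)\}$ from $a$, and put $h^*(v)=T^*(v,o)$. Since $h_0(a)+h_0(b)=T_0(a,b)$, both $|h^*(a)-h_0(a)|$ and $|h^*(b)-h_0(b)|$ are at most $\Delta(a,b)$.

For any $v$, the point $o$ lies on the path from $v$ to $a$ or on the path from $v$ to $b$. Hence
\[
h^*(v)=\max\{T^*(v,a)-h^*(a),\ T^*(v,b)-h^*(b)\}.
\]
The same identity holds for $h_0$ and $T_0$. So $|h^*(v)-h_0(v)|\le\Delta(a,v)+\Delta(b,v)+\Delta(a,b)$, and~\eqref{eq:pair} gives
\begin{equation}\label{eq:l1}
\|h^*-h_0\|_1\le5S/n.
\end{equation}

\emph{Many paths from each point pass near $o$.} Let $\sigma(u,v)=h^*(u)+h^*(v)-T^*(u,v)$. This is twice the length of the common part of the paths from $o$ to $u$ and to $v$. So $\sigma\ge0$ and $\sigma(v,v')\ge\min\{\sigma(u,v),\sigma(u,v')\}$. On opposite pairs, the corresponding expression in $T_0$ vanishes. By~\eqref{eq:l1}, the sum of $\sigma$ over all ordered opposite pairs is therefore at most $S+2n\|h^*-h_0\|_1\le11S$.

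Fix $u$, let $m=\lceil n/8\rceil$, and let $s$ be the $m$-th smallest of the numbers $\sigma(u,v)$, $v\in V$. The set $Y=\{v:\sigma(u,v)\ge s\}$ misses fewer than $n/8$ points. So $Y^2$ contains at least $\frac78n\cdot\frac38n$ opposite pairs, and $\sigma\ge s$ on each of them. It follows that
\[
s\le\frac{64}{21}\cdot\frac{11S}{n^2}\le\frac{34S}{n^2}.
\]

\emph{The estimate.} We have $T^*(u,v)-h^*(v)=h^*(u)-\sigma(u,v)$. The mean of the $m$ largest of these numbers, over $v\in V$, therefore lies in $[h^*(u)-s,\,h^*(u)]$. Replacing them by the numbers $D(u,v)-h_0(v)$ changes the vector by at most $\err_{T^*}(u)+5S/n$ in $\ell_1$ norm. This changes the mean of the $m$ largest entries by at most $1/m$ times as much. Thus
\[
|h(u)-h^*(u)|\le\frac8n\Big(\err_{T^*}(u)+\frac{5S}n\Big)+\frac{34S}{n^2}.\qedhere
\]
\end{proof}

\appendix
\section{Two Examples}\label{sec:examples}

\paragraph{Guarantees for single levels do not add up.}
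Take sets $K_0\subset\dots\subset K_L=V$ with $|K_\ell|=2^{\ell+1}$, and let $w_\ell=2^{-\ell}$. The edges of $G_\ell$ are the pairs in $K_\ell$ that meet $K_{\ell-1}$. Using the cluster $K_\ell$ at level $\ell$, with all other vertices as singletons, gives every vertex cost below $1$.

Now use the cluster $K_{\ell-1}$ at level $\ell$ instead. With $s=2^\ell$, each of the $2s$ vertices of $K_\ell$ has $s$ disagreements at this level, and the other vertices have none. The graph $G_\ell$ contains $s\binom s2$ induced paths on three vertices. Each forces a disagreement, and each pair lies in at most $s$ of them. So every partition has $\Omega(s^2)$ disagreements inside $K_\ell$, and hence top-$k$ cost $\Omega(s\min\{k,2s\})$. Thus the second hierarchy is a simultaneous $O(1)$-approximation at each level taken alone. Yet it gives the vertices of $K_0$ cost $L=\Omega(\log n)$.

\paragraph{Norms of pair errors cannot be approximated simultaneously.}
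Let $M\ge3$ be an integer. Take two groups of $M^2+1$ points each, with $u$ in the first and $v$ in the second. Let $D=M$ within each group and $D=M+1$ across groups, except that $D(u,v)=1$. Raising $D(u,v)$ to $M+1$ gives an ultrametric whose pair errors sum to $M$. Lowering every distance $M+1$ to $M$ gives an ultrametric whose largest pair error is $1$.

Suppose an ultrametric $U$ has all pair errors below $(M-1)/2$. For each $z\notin\{u,v\}$, we have $U(u,v)<(M+1)/2<U(u,z)$, which forces $U(u,z)=U(v,z)$. Since $|D(u,z)-D(v,z)|=1$, the pair errors of $U$ sum to at least $2M^2$. So every ultrametric loses a factor $\Omega(M)=\Omega(\sqrt n)$ in one of the two objectives.

\end{document}
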